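\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\MP}{\mathit{mp}}
\newcommand{\LV}{\mathit{lv}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Trading Performance for Stability\\
by Mixing Two Memoryless Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Br\'azdil, Chatterjee, Forejt and Ku\v{c}era studied when a strategy in a
finite Markov decision process can keep both the expected mean-payoff and a
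variance below given bounds. They treated three notions of variance, called
global, local and hybrid. We give one short argument for all three. A
separating line in the plane reduces the question to a single objective, and
shows that every strategy is dominated by an initial random choice between
two memoryless strategies.

It follows that two memory elements suffice, that Pareto optimal strategies
exist, that the decision problem is in NP, and that it can be approximated
with additive error in pseudo-polynomial time. This improves the original
bounds of PSPACE for global variance and of three memory elements for local
variance.

For hybrid variance we also recover the polynomial-time approximation, in
the sense that the original proof supports: the error is $\eps$ times the
range of the variance, and the time is polynomial in the input size and
$1/\eps$. With additive error and rewards written in binary, we show that
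approximation is NP-hard for both hybrid and global variance.
\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), a controller repeatedly picks an action,
collects its reward, and moves to a random next state. The long-run average
of the rewards is the \emph{mean-payoff} of the run. Optimizing its
expectation is a classical problem, solved by a strategy that uses neither
memory nor randomization~\cite{Puterman}.

The expectation does not tell how steadily the rewards arrive. Br\'azdil,
Chatterjee, Forejt and Ku\v{c}era~\cite{BCFK} considered three measures of
instability. \emph{Global variance} compares the mean-payoff of a run with
the expected mean-payoff. \emph{Local variance} compares the rewards along a
run with the mean-payoff of that run. \emph{Hybrid variance} compares these
rewards with the expected mean-payoff. In each case one asks whether some
strategy has expected mean-payoff at most~$u$ and variance at most~$v$.

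Their main result has one part for each variance
\cite[Theorems~1--3]{BCFK}. It bounds the memory that strategies need, shows
that Pareto optimal strategies exist, and bounds the complexity of the exact
and the approximate question. We give a simpler proof of all three parts. We
do not revisit their separate algorithms for the special case $v=0$.

\smallskip\noindent\textbf{The Results.}
The following statements hold for every finite MDP. The competing strategies
are unrestricted, and their long-run averages need not converge. As
in~\cite{BCFK}, the initial memory element of a strategy may be random.
\begin{enumerate}
\item \emph{(Global variance).} Every strategy is dominated by a Pareto
optimal \emph{mixture} of two memoryless strategies, that is, by a 2-memory
strategy that picks one of them at random and follows it forever. The
decision problem is in NP, and its additive approximation takes
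pseudo-polynomial time (Theorem~\ref{thm:global}).

\item \emph{(Local variance).} The same holds, and the two strategies can be
taken deterministic (Theorem~\ref{thm:local}).

\item \emph{(Hybrid variance).} The same holds as for local variance. In
addition, the least variance under a bound on the expectation can be found
up to $\eps$ times the range of the variance, in time polynomial in the
input size and $1/\eps$ (Theorem~\ref{thm:hybrid}).
\end{enumerate}

One clause of \cite[Theorem~3]{BCFK} needs a qualification. It asserts
approximation in polynomial time for hybrid variance, and is derived there
from an algorithm of Vavasis~\cite{Vavasis}. That algorithm is polynomial in
$1/\eps$, and its error is relative to the range of the objective. Item~3
gives this guarantee. We do \emph{not} prove the clause for additive error
and arbitrary binary rewards. In that reading it is false unless P${}={}$NP,
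as Theorem~\ref{thm:hard} in the Appendix shows. Items~1--3 do not depend on
the Appendix. Table~\ref{tab} compares the bounds.

\begin{table*}[t]
\centering
\begin{tabular}{|l|c|c|c|c|l|l|}
\hline
 & \multicolumn{2}{c|}{Memory} & \multicolumn{2}{c|}{Decision}
 & \multicolumn{2}{c|}{Approximation}\\
 & \cite{BCFK} & here & \cite{BCFK} & here & \cite{BCFK} & here\\
\hline\hline
Global & 2 & 2 & PSPACE & NP-complete & pseudo-polynomial
 & pseudo-polynomial\\
Local & 3 & 2 & NP & NP & NP & pseudo-polynomial\\
Hybrid & 2 & 2 & NP & NP-complete & polynomial, via \cite{Vavasis}
 & pseudo-polynomial; polynomial in the sense of \cite{Vavasis}\\
\hline
\end{tabular}
\smallskip
\caption{The original bounds and those proved here.\label{tab}}
\end{table*}

The proof has two steps. First, we freeze the centre from which deviations
are measured. The variance then becomes an ordinary expectation, and moving
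the centre back to the true mean can only decrease it. Two expectations form
a point of the plane, so by convexity it is enough to minimize their
weighted sums, and two minimizers are enough to dominate any strategy.
Second, we minimize a weighted sum by a memoryless strategy. For hybrid
variance this is an ordinary mean-payoff problem. For the other two, we
solve the problem inside each maximal end component, and one more
mean-payoff problem tells us in which components to stay.

This replaces most of the machinery of~\cite{BCFK}: the constraint systems
built on multi-objective verification~\cite{BBCFK,EKVY}, the extraction of
frequencies from selected runs, the subsequent derandomization, the stepwise
rebalancing of end components, and the complexity results for quadratic
programming. From the theory of MDPs we use only textbook facts about end
components and about a single mean-payoff objective.

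\smallskip\noindent\textbf{Related Work.}
The closest work is \cite{BCFK}, which has a journal version~\cite{BCFKj};
our comparisons and numbering refer to the former. From it we take our two
examples, the shape of optimal play inside end components for global
variance, and Lemma~\ref{lem:exact}, which we reprove by the same averaging
of frequencies.

Our other ingredients also have precedents. Filar, Kallenberg and
Lee~\cite{FKL} and Huang and Kallenberg~\cite{HK} optimized a steady-state
variance, closely related to hybrid variance, over the polytope of action
frequencies. The latter allow a bound on the mean and use parametric linear
programming. The frozen centre is the ``pseudo mean'' of Xia~\cite{Xia},
which Xia and Ma~\cite{XM} apply to variance-penalized unichain MDPs.
Solving components separately and then choosing among them is the
decomposition method of Ross and Varadarajan~\cite{RV}. Baykal-G\"ursoy and
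Ross~\cite{BR} applied it to a penalty for variability along runs, and the
positional optimality in Proposition~\ref{prop:local} is a version of their
result. Combining two optimizers of a weighted sum is familiar from
constrained MDPs~\cite{BeutlerRoss}, and Main and Randour~\cite{MR} study
initial mixtures for general expectation objectives. Mannor and
Tsitsiklis~\cite{MT} work in the plane of the first two moments for
cumulative rewards. Our contribution is to combine these ideas into one
proof for the three variances, with the improved bounds above.

\section{Preliminaries}

\noindent\textbf{Markov decision processes.}
An MDP $G=(S,A,\Act,\delta)$ has finite sets $S$ of states and $A$ of
actions. The nonempty sets $\Act(s)$ of actions enabled at~$s$
partition~$A$, and $\delta(a)$ is a rational distribution on successor
states. We fix $G$, an initial state $s_0$ and rewards $r:A\to\Qset$. Let
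$W$ be the least positive integer with $|r(a)|\le W$ for all~$a$. The $i$-th
state and action of a run are $S_i$ and $A_i$.

An \emph{end component} is a nonempty set of states, each with a nonempty
set of its actions, that is closed and strongly connected under these
actions. The maximal ones (MECs) are pairwise disjoint, and each is itself
an MDP. For a MEC~$C$, let $R_C$ be the set of runs that eventually use only
actions of~$C$.

\smallskip\noindent\textbf{Strategies.}
A strategy maps each history to a distribution on the enabled actions. It is
\emph{memoryless} if it depends only on the current state, and
\emph{positional} if it is also deterministic. An \emph{$n$-memory} strategy
depends on the current state and on one of $n$ memory elements, which may be
initialized and updated at random. We write $\E^\sigma_s$ for expectation
under $\sigma$ from~$s$, and omit $s$ when $s=s_0$.

A \emph{mixture} of two memoryless strategies chooses the first with some
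probability $p\in[0,1]$ and the second otherwise, and then keeps to its
choice. It is a 2-memory strategy, and its expectations are the
corresponding convex combinations.

\smallskip\noindent\textbf{Global, local, and hybrid variance.}
For $\rho:A\to\Rset$ put
\[
 \MP_\rho=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\rho(A_i),
\]
and let $\MP=\MP_r$. Also put
\[
 \LV=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\bigl(r(A_i)-\MP\bigr)^2 .
\]
For a \emph{centre} $m\in[-W,W]$, define the random variable
\[
 Y_m=\begin{cases}
 (\MP-m)^2 & \text{for global variance,}\\
 \LV & \text{for local variance,}\\
 \MP_{(r-m)^2} & \text{for hybrid variance.}
 \end{cases}
\]
In each case, the variance of a strategy $\zeta$ is
\begin{equation}\label{eq:def}
 V^\zeta=\E^\zeta[Y_m],\quad\text{where } m=\E^\zeta[\MP].
\end{equation}
These are the three quantities of~\cite{BCFK}.

\smallskip\noindent\textbf{Pareto optimality.}
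The \emph{value} of $\zeta$ is $\val(\zeta)=(\E^\zeta[\MP],V^\zeta)$, and
values are compared componentwise. A strategy $\sigma$ \emph{achieves}
$(u,v)$ if $\val(\sigma)\le(u,v)$, and \emph{dominates} $\zeta$ if
$\val(\sigma)\le\val(\zeta)$. It is \emph{Pareto optimal} if all strategies
that dominate it have the same value as it does.

\smallskip\noindent\textbf{The studied problems.}
Numbers in the input are rational and written in binary. The \emph{decision
problem} asks whether some strategy achieves $(u,v)$. In the
\emph{approximation problem} we are also given $\eps>0$. The answer must be
``yes'' if $(u-\eps,v-\eps)$ is achievable, and ``no'' if $(u,v)$ is not.
\emph{Pseudo-polynomial} means polynomial in the input size, $W$, and the
inverse of the allowed error.

\smallskip\noindent\textbf{Standard facts.}
For (F1)--(F3) see \cite[Chapters~8--9 and Appendix~A]{Puterman}, and for
(F4) see~\cite{CY}.
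\begin{itemize}
\item[(F1)] Under a memoryless strategy, almost every run enters a bottom
strongly connected component (BSCC) of the resulting Markov chain, and its
action frequencies converge to the stationary distribution of that BSCC.
Every BSCC is an end component. For a rational strategy, these distributions
and all hitting probabilities are computable in polynomial time.

\item[(F2)] For each $\rho$, one positional strategy minimizes
$\E^\zeta_s[\MP_\rho]$ over all $\zeta$, for all $s$ at once. For rational
$\rho$ it is computable in polynomial time.

\item[(F3)] In a MEC $C$, viewed as an MDP, this minimum is a number
$g_C(\rho)$ independent of~$s$. There is a function $h$ on the states of $C$
such that for every action $a$ of $C$, enabled at~$s$,
\[
 g_C(\rho)+h(s)\le\rho(a)+\textstyle\sum_t\delta(a)(t)\,h(t).
\]

\item[(F4)] Under every strategy, almost every run lies in some~$R_C$. The
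MECs are computable in polynomial time.
\end{itemize}
Fact (F2) is usually stated with the $\limsup$ outside the expectation.
Moving it inside cannot decrease the value, by Fatou's lemma, and changes
nothing for positional strategies, by~(F1).

\section{Reduction to one objective}

This section applies to all three variances. The \emph{moments} of a
memoryless strategy or mixture $\sigma$ are
\[
 \mu(\sigma)=(x,q)=(\E^\sigma[\MP],\E^\sigma[Y_0]).
\]
Under $\sigma$ all long-run averages converge almost surely, so we may
expand the squares. For global and hybrid variance this gives
\begin{equation}\label{eq:moments}
 \E^\sigma[Y_m]=q-2mx+m^2,\qquad V^\sigma=q-x^2 .
\end{equation}
For local variance both quantities equal~$q$. In every case they are
continuous functions of $\mu(\sigma)$, and
\begin{equation}\label{eq:centre}
 V^\sigma\le\E^\sigma[Y_m]\quad\text{for all } m.
\end{equation}

For $m\in[-W,W]$ and $\lambda\in[0,1]$, consider the objective
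\[
 X_{m,\lambda}=\lambda\,\MP+(1-\lambda)\,Y_m .
\]
We call $\sigma$ \emph{$\eta$-optimal} for $X$ if
$\E^\sigma[X]\le\E^\zeta[X]+\eta$ for all~$\zeta$, and \emph{optimal} if
this holds with $\eta=0$.

\begin{proposition}\label{prop:mix}
Let $\eta\ge0$, and let $\F$ be a set of memoryless strategies with
$\mu(\F)$ compact. Suppose that $\F$ contains an $\eta$-optimal strategy for
each $X_{m,\lambda}$. Then for every strategy $\zeta$, some mixture $\sigma$
of two members of $\F$ satisfies $\val(\sigma)\le\val(\zeta)+(\eta,\eta)$.
If $\eta=0$, then $\sigma$ can be chosen Pareto optimal.
\end{proposition}

\begin{proof}
Put $m=\E^\zeta[\MP]$ and $w=\val(\zeta)+(\eta,\eta)$. The set
\[
 K=\{(\E^\tau[\MP],\E^\tau[Y_m]) : \tau\in\F\}
\]
is compact. By \eqref{eq:def} and the hypothesis, for every
$\lambda\in[0,1]$ some $k\in K$ satisfies
\begin{equation}\label{eq:support}
 \lambda k_1+(1-\lambda)k_2\le\lambda w_1+(1-\lambda)w_2 .
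\end{equation}
Suppose that $w$ lies outside the closed convex set $\conv K+[0,\infty)^2$.
Then some linear function is strictly smaller at $w$ than anywhere on this
set. Being bounded below there, it has nonnegative coefficients, which we
scale to $(\lambda,1-\lambda)$. This contradicts~\eqref{eq:support}.

So some point of $\conv K$ is at most~$w$. Move it to the left until it lies
on the boundary of $\conv K$. A supporting line through it meets $\conv K$
in a segment, possibly a single point, whose ends belong to~$K$. Hence the
point is $(\E^\sigma[\MP],\E^\sigma[Y_m])$ for a mixture $\sigma$ of two
members of~$\F$, and $\val(\sigma)\le w$ by~\eqref{eq:centre}.

Now let $\eta=0$. The values of these mixtures form a continuous image of
$\mu(\F)^2\times[0,1]$, hence a compact set. Among the mixtures that
dominate $\zeta$, take one whose value has the least sum of coordinates. It
is Pareto optimal, because a strictly better strategy would in turn be
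dominated by such a mixture.
\end{proof}

\begin{remark}\label{rem:test}
Given two rational memoryless strategies, we can test in polynomial time
whether one of their mixtures achieves $(u,v)$. Their moments are computable
by~(F1). The condition $x\le u$ confines the probability $p$ to a closed
interval with rational ends, possibly empty. The variance is concave in~$p$,
so only the two ends need to be checked.
\end{remark}

For approximation we use that, for $t,z,z'\in[-W,W]$,
\begin{equation}\label{eq:lip}
 |(t-z)^2-(t-z')^2|\le4W|z-z'| .
\end{equation}

\begin{proposition}\label{prop:approx}
Suppose that, for rational $m$, $\lambda$ and $\eta>0$, a rational
memoryless $\eta$-optimal strategy for $X_{m,\lambda}$ is computable in
pseudo-polynomial time. Then the approximation problem is solvable in
pseudo-polynomial time.
\end{proposition}

\begin{proof}
Let $\theta=\eps/(36W^2)$. By \eqref{eq:lip} and $|\MP-Y_m|\le5W^2$,
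changing $m$ and $\lambda$ by at most $\theta$ changes $X_{m,\lambda}$ by at
most $9W^2\theta=\eps/4$. Compute an $\eps/2$-optimal strategy at each point
of a grid of mesh at most $\theta$ in $[-W,W]\times[0,1]$. These strategies
form a finite set $\F$ to which Proposition~\ref{prop:mix} applies with
$\eta=\eps$. So if $(u-\eps,v-\eps)$ is achievable, a mixture of two of them
achieves $(u,v)$. Test all pairs by Remark~\ref{rem:test}, and answer
``yes'' exactly when some pair succeeds.
\end{proof}

It remains to optimize $X_{m,\lambda}$ by a memoryless strategy. For global
and local variance we do this one MEC at a time, using the next two lemmas.

\begin{lemma}\label{lem:path}
Let $C$ be a MEC and $\rho:A\to\Rset$. Under every strategy and from every
state, almost all runs in $R_C$ satisfy
$\liminf_n\frac1n\sum_{i=1}^n\rho(A_i)\ge g_C(\rho)$.
\end{lemma}

\begin{proof}
Extend the function $h$ of (F3) by zero outside~$C$. The variables
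$D_i=h(S_{i+1})-\sum_t\delta(A_i)(t)h(t)$ are bounded martingale
differences, so their averages tend to $0$ almost surely. On $R_C$, for all
large~$i$,
\[
 \rho(A_i)\ge g_C(\rho)+h(S_i)-h(S_{i+1})+D_i .
\]
Averaging over $i$ proves the claim, since the terms in $h$ telescope.
\end{proof}

Let $\pi$ be positional. Call a MEC \emph{final} if it contains a BSCC
of~$\pi$. Under $\pi$, almost every run visits a state of a final MEC. Let
$y^\pi_C$ be the probability that the first final MEC visited is~$C$. Given
a memoryless strategy $\tau_C$ of each MEC $C$, let $\pi[\tau]$ play
$\tau_C$ in each final MEC $C$, and $\pi$ elsewhere. This strategy is
memoryless. It follows $\pi$ up to the first final MEC and never leaves that
MEC.

\begin{lemma}\label{lem:glue}
Let $\eta\ge0$, and let $X$ be a bounded measurable function of runs that is
unchanged by deleting a finite prefix. Suppose that each MEC $C$ has a
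number $c_C$ and a memoryless strategy $\tau_C$ such that
\begin{itemize}
\item[(a)] $X\ge c_C$ almost surely on $R_C$, under every strategy;
\item[(b)] $\E^{\tau_C}_t[X]\le c_C+\eta$ for all states $t$ of $C$.
\end{itemize}
Then $\pi[\tau]$ is $\eta$-optimal for $X$ for some positional~$\pi$. If the
$c_C$ are rational, $\pi$ is computable from them in polynomial time.
\end{lemma}

\begin{proof}
Let $\rho$ equal $c_C$ on the actions of each MEC $C$, and $0$ elsewhere.
Take $\pi$ from (F2), and put $g(s)=\E^\pi_s[\MP_\rho]$. Since
$\MP_\rho=c_C$ on $R_C$, (a) and (F4) give
\[
 g(s_0)\le\E^\zeta[\MP_\rho]\le\E^\zeta[X]\quad\text{for all }\zeta.
\]
Within a MEC, the controller can reach any state from any other almost
surely, so the optimal value $g$ is constant there. On a final MEC $C$ the
constant is $c_C$, as we see by starting in a BSCC. The Markov property at
the first visit to a final MEC gives $g(s_0)=\sum_Cy^\pi_Cc_C$. By~(b),
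$\E^{\pi[\tau]}[X]\le\sum_Cy^\pi_Cc_C+\eta=g(s_0)+\eta$.
\end{proof}

\section{Global variance}

We first recall why a single memoryless strategy is not enough.

\begin{example}[{\cite[Example~1]{BCFK}}]\label{ex:global}
A fair coin leads either to a loop with reward $4$ or to a loop with reward
$5$. From the latter, the controller may exit to a loop with reward~$0$. A
memoryless strategy takes this exit never or almost surely, with values
$(9/2,1/4)$ and $(2,4)$. Mixing the two with probabilities $4/5$ and $1/5$
gives $(4,2)$, which neither achieves.
\end{example}

\begin{theorem}\label{thm:global}
For global variance, every strategy is dominated by a Pareto optimal mixture
of two memoryless strategies. The decision problem is in NP, and the
approximation problem is solvable in pseudo-polynomial time.
\end{theorem}

Put $\alpha_C=g_C(r)$ and $\beta_C=-g_C(-r)$. By Lemma~\ref{lem:path}, under
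every strategy,
\begin{equation}\label{eq:interval}
 \MP\in[\alpha_C,\beta_C]\quad\text{almost surely on }R_C .
\end{equation}

\begin{lemma}\label{lem:exact}
For each $x\in[\alpha_C,\beta_C]$, some memoryless strategy of $C$ gives
$\MP=x$ almost surely from all states of~$C$. For rational $x$ it is
rational and computable in polynomial time.
\end{lemma}

\begin{proof}
For $x=\alpha_C$, apply (F2) in~$C$. The resulting strategy has expected
mean-payoff $\alpha_C$, so $\MP=\alpha_C$ almost surely
by~\eqref{eq:interval}. Let $f^-$ be the stationary distribution on actions
of one of its BSCCs. The case $x=\beta_C$ is symmetric.

Now let $\alpha_C<x<\beta_C$. Let $f^0$ be the stationary distribution
obtained by choosing actions of $C$ uniformly, and let
$x^0=\sum_af^0(a)r(a)$. By symmetry, assume $x\le x^0$. Put
\[
 f=\kappa f^0+(1-\kappa)f^-,\qquad
 \kappa=\frac{x-\alpha_C}{x^0-\alpha_C}\in(0,1].
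\]
Then $f$ is positive on all actions of $C$, and $\sum_af(a)r(a)=x$. Like
$f^0$ and $f^-$, it satisfies
$\sum_af(a)\delta(a)(t)=\sum_{a\in\Act(t)}f(a)$ for every state~$t$.
Choosing actions in proportion to $f$ therefore gives an irreducible chain
with stationary distribution~$f$, and (F1) applies.
\end{proof}

For $z\in[-W,W]$, let $x_C(z)$ be the point of $[\alpha_C,\beta_C]$ nearest
to~$z$. For positional $\pi$, let $\sigma_{\pi,z}=\pi[\tau]$, where $\tau_C$
is the strategy of Lemma~\ref{lem:exact} for $x_C(z)$. Then
\begin{equation}\label{eq:globalmoments}
 \mu(\sigma_{\pi,z})=\sum_Cy^\pi_C\,\bigl(x_C(z),\,x_C(z)^2\bigr).
\end{equation}

\begin{proposition}\label{prop:global}
Each $X_{m,\lambda}$ has an optimal strategy of the form $\sigma_{\pi,z}$.
For rational $m$ and $\lambda$ it is rational and computable in polynomial
time.
\end{proposition}

\begin{proof}
We have $X_{m,\lambda}=\varphi(\MP)$, where
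$\varphi(x)=\lambda x+(1-\lambda)(x-m)^2$. Let $z$ minimize $\varphi$ on
$[-W,W]$; it is rational if $m$ and $\lambda$ are. Since $\varphi$ is
convex, $x_C(z)$ minimizes it on $[\alpha_C,\beta_C]$. Apply
Lemma~\ref{lem:glue} with $c_C=\varphi(x_C(z))$ and $\eta=0$. Condition (a)
holds by \eqref{eq:interval}, and (b) by Lemma~\ref{lem:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $\F$ consist of all $\sigma_{\pi,z}$. There are finitely many $\pi$, and
\eqref{eq:globalmoments} is continuous in $z$, so $\mu(\F)$ is compact.
Propositions~\ref{prop:mix}--\ref{prop:global} now give everything except
membership in NP.

The numbers $\alpha_C$ and $\beta_C$ cut $[-W,W]$ into at most $2|S|+1$
closed intervals. On each of them, every $x_C(z)$ is either constant or
equal to~$z$. So \eqref{eq:globalmoments} takes the form $(a+bz,c+bz^2)$
there, with $a,b,c$ computable in polynomial time. Guess two positional
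strategies and two such intervals $I,I'$. It remains to check whether some
$z\in I$, $z'\in I'$ and $p\in[0,1]$ satisfy $x\le u$ and $q-x^2\le v$,
where
\begin{align*}
 x&=p(a+bz)+(1-p)(a'+b'z'),\\
 q&=p(c+bz^2)+(1-p)(c'+b'z'^2).
\end{align*}
This is one fixed first-order formula over the reals, and the input only
supplies its twelve parameters. By quantifier elimination~\cite{Tarski}, it
is equivalent to a fixed Boolean combination of polynomial inequalities in
the parameters. We evaluate that combination in polynomial time.
\end{proof}

\section{Local variance}

Memory is needed here too, so the bound of two elements below is tight.

\begin{example}[{\cite[Example~2]{BCFK}}]
Two states alternate. The first offers a choice between rewards $0$ and $2$,
and the second pays~$2$. The fair mixture of the two positional strategies
has value $(3/2,1/2)$. A memoryless strategy collects $0$ with some
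frequency $f\le1/2$ and has value $(2-2f,4f(1-f))$. If its expectation is at
most $3/2$, its variance is at least $3/4$.
\end{example}

\begin{theorem}\label{thm:local}
For local variance, every strategy is dominated by a Pareto optimal mixture
of two positional strategies. The decision problem is in NP, and the
approximation problem is solvable in pseudo-polynomial time.
\end{theorem}

Each run now has its own centre. We handle this by trying a finite grid of
centres in each MEC.

\begin{proposition}\label{prop:local}
Each $X_{m,\lambda}$ has a positional optimal strategy. For rational
$\lambda$ and $\eta>0$, a positional $\eta$-optimal strategy is computable
in pseudo-polynomial time.
\end{proposition}

\begin{proof}
Write $X=X_{m,\lambda}=\lambda\,\MP+(1-\lambda)\,\LV$, and fix $\eta>0$. Let
$Z$ be a grid of mesh at most $\eta/(4W)$ in $[-W,W]$, and put
$\rho_z=\lambda r+(1-\lambda)(r-z)^2$. For each MEC $C$, let $z_C\in Z$
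minimize $g_C(\rho_z)$, and let $\tau_C$ be a positional optimal strategy of
$C$ for $\rho_{z_C}$. We apply Lemma~\ref{lem:glue} with
$c_C=g_C(\rho_{z_C})-\eta$.

For (a), note that almost every run in $R_C$ satisfies Lemma~\ref{lem:path}
for all $\rho_z$ with $z\in Z$. For such a run, take $z\in Z$ nearest to its
mean-payoff. By \eqref{eq:lip} and the subadditivity of $\limsup$,
\[
 X\ge\MP_{\rho_z}-\eta\ge g_C(\rho_z)-\eta\ge c_C .
\]
For (b), averages converge almost surely under $\tau_C$, so
$\LV=\MP_{(r-z_C)^2}-(\MP-z_C)^2$. Hence $X\le\MP_{\rho_{z_C}}$ almost
surely, and $\E^{\tau_C}_t[X]\le g_C(\rho_{z_C})=c_C+\eta$.

Thus the positional strategy $\pi[\tau]$ is $\eta$-optimal. Finding it takes
$|Z|$ applications of (F2) per MEC, and one more for~$\pi$. There are
finitely many positional strategies, so one of them is $\eta$-optimal for
arbitrarily small $\eta$, and hence optimal.
\end{proof}

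\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Proposition~\ref{prop:local}, we can apply Proposition~\ref{prop:mix} to
the finite set of positional strategies, and Proposition~\ref{prop:approx}
applies too. For membership in NP, guess two positional strategies and use
Remark~\ref{rem:test}.
\end{proof}

\section{Hybrid variance}

In Example~\ref{ex:global} the rewards of each run are eventually constant,
so hybrid and global variance agree, and memory is again needed. The upper
bound requires no end components.

\begin{theorem}\label{thm:hybrid}
For hybrid variance the following hold.
\begin{enumerate}
\item Every strategy is dominated by a Pareto optimal mixture of two
positional strategies. The decision problem is in NP, and the approximation
problem is solvable in pseudo-polynomial time.

\item Suppose that some strategy has expected mean-payoff at most~$u$. Let
$v^-$ be the least variance of all such strategies, and $v^+$ the supremum
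of the variances of those with finite memory. A number in
$[v^-,\,v^-+\eps(v^+-v^-)]$ is computable in time polynomial in the input
size and $1/\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Let $\rho=\lambda r+(1-\lambda)(r-m)^2$. By the subadditivity
of $\limsup$, we have $X_{m,\lambda}\ge\MP_\rho$ on every run. Under a
positional strategy, equality holds almost surely. So the strategy that (F2)
provides for $\rho$ is optimal for $X_{m,\lambda}$. We conclude exactly as
in the proof of Theorem~\ref{thm:local}.

\emph{Item 2.} As in \cite{Vavasis}, we place a grid along the one direction
in which the objective is not linear. Let $P$ be the convex hull of the
moments of positional strategies, and let $P_u=\{(x,q)\in P: x\le u\}$.
Every point of $P_u$ is realized by an initial random choice among
positional strategies, which needs finite memory and has variance $q-x^2$.
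By Item~1, $v^-$ is the minimum of $q-x^2$ on~$P_u$.

We can minimize any rational linear function $ax+bq$ over $P$ in polynomial
time, by applying (F2) to $ar+br^2$. For rational polytopes whose vertices
have polynomial bit size, linear optimization and separation reduce to each
other in polynomial time \cite[Theorem~6.4.9]{GLS}. So we can separate over
$P$, hence over $P_u$, and hence optimize over~$P_u$.

Compute the projection of $P_u$ to the $x$-axis, an interval of some
length~$D$. Take a point of $P_u$ above each of its ends. At their midpoint,
$q-x^2$ exceeds the average of its two values by $D^2/4$. Therefore
$v^+-v^-\ge D^2/4$.

Cut the interval into $n=\lceil1/\eps\rceil$ equal parts. For each of the
$n+1$ endpoints $m$, minimize over $P_u$ the affine function
\[
 q-2mx+m^2=(q-x^2)+(x-m)^2,
\]
and return the least result. It is at least~$v^-$. Some $m$ lies within
$D/(2n)$ of the first coordinate of a minimizer of $q-x^2$, so the result is
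at most $v^-+D^2/(4n^2)\le v^-+\eps(v^+-v^-)$.
\end{proof}

\section{Conclusion}

For each of the three variances, fixing the centre leaves two expectations
whose weighted sums have memoryless minimizers. Two memory elements suffice
because a boundary point of a planar convex hull lies between two of the
generating points. The existence of Pareto optimal strategies and the upper
complexity bounds follow from this description. For local variance, we have
not determined the exact complexity of the decision and approximation
problems.

\begin{thebibliography}{99}

\bibitem{BR} M.~Baykal-G\"ursoy and K.~W. Ross. Variability sensitive Markov
decision processes. \emph{Math. Oper. Res.}, 17(3):558--571, 1992.

\bibitem{BeutlerRoss} F.~J. Beutler and K.~W. Ross. Optimal policies for
controlled Markov chains with a constraint. \emph{J. Math. Anal. Appl.},
112:236--252, 1985.

\bibitem{BBCFK} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Chatterjee, V.~Forejt, and
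A.~Ku\v{c}era. Two views on multiple mean-payoff objectives in Markov
decision processes. In \emph{LICS}, 2011.

\bibitem{BCFK} T.~Br\'azdil, K.~Chatterjee, V.~Forejt, and A.~Ku\v{c}era.
Trading performance for stability in Markov decision processes. In
\emph{LICS}, pages 331--340, 2013. Full version: arXiv:1305.4103.

\bibitem{BCFKj} T.~Br\'azdil, K.~Chatterjee, V.~Forejt, and A.~Ku\v{c}era.
Trading performance for stability in Markov decision processes.
\emph{J. Comput. Syst. Sci.}, 84:144--170, 2017.

\bibitem{CY} C.~Courcoubetis and M.~Yannakakis. Markov decision processes
and regular events. \emph{IEEE Trans. Automat. Control}, 43(10):1399--1418,
1998.

\bibitem{EKVY} K.~Etessami, M.~Kwiatkowska, M.~Vardi, and M.~Yannakakis.
Multi-objective model checking of Markov decision processes.
\emph{Log. Methods Comput. Sci.}, 4(4), 2008.

\bibitem{FKL} J.~A. Filar, L.~C.~M. Kallenberg, and H.-M. Lee.
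Variance-penalized Markov decision processes. \emph{Math. Oper. Res.},
14(1):147--161, 1989.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HY} P.~Hrube\v{s} and A.~Yehudayoff. Shadows of Newton polytopes.
In \emph{CCC}, 2021.

\bibitem{HK} Y.~Huang and L.~C.~M. Kallenberg. On finding optimal policies
for Markov decision chains: a unifying framework for
mean-variance-tradeoffs. \emph{Math. Oper. Res.}, 19(2):434--448, 1994.

\bibitem{MR} J.~C.~A. Main and M.~Randour. Mixing any cocktail with limited
ingredients: on the structure of payoff sets in multi-objective POMDPs and
its impact on randomised strategies. arXiv:2502.18296, 2025.

\bibitem{MT} S.~Mannor and J.~N. Tsitsiklis. Mean-variance optimization in
Markov decision processes. In \emph{ICML}, pages 177--184, 2011.

\bibitem{PV} P.~M. Pardalos and S.~A. Vavasis. Quadratic programming with
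one negative eigenvalue is NP-hard. \emph{J. Global Optim.}, 1:15--22, 1991.

\bibitem{Puterman} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley,
1994.

\bibitem{RV} K.~W. Ross and R.~Varadarajan. Multichain Markov decision
processes with a sample path constraint: a decomposition approach.
\emph{Math. Oper. Res.}, 16(1):195--207, 1991.

\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring
exponential time. In \emph{STOC}, pages 1--9, 1973.

\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra
and Geometry}. University of California Press, 1951.

\bibitem{Vavasis} S.~A. Vavasis. Approximation algorithms for indefinite
quadratic programming. \emph{Math. Program.}, 57:279--311, 1992.

\bibitem{Xia} L.~Xia. Optimization of Markov decision processes under the
variance criterion. \emph{Automatica}, 73:269--278, 2016.

\bibitem{XM} L.~Xia and S.~Ma. Global algorithms for mean-variance
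optimization in Markov decision processes. arXiv:2302.13710, 2023.

\bibitem{Yarotsky} D.~Yarotsky. Error bounds for approximations with deep
ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\end{thebibliography}

\appendix[Hardness of additive approximation]

This appendix justifies the qualification made in the Introduction.

\begin{theorem}\label{thm:hard}
For global and for hybrid variance, with numbers written in binary, the
decision problem is NP-complete, and the approximation problem is NP-hard
even for $\eps=1$.
\end{theorem}

Quadratic programming with one negative eigenvalue is NP-hard over general
polytopes~\cite{PV}, but we need instances that come from MDPs. We encode
assignments by residues modulo primes, as in~\cite{SM}. The halving
recursion below is related to known constructions of exponentially many
linear pieces by small circuits~\cite{HY,Yarotsky}.

\begin{proof}
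Membership in NP is part of Theorems~\ref{thm:global}
and~\ref{thm:hybrid}. For hardness we reduce from 3-SAT.

A \emph{circuit} is a directed acyclic graph whose leaves are rational
affine functions of a real variable~$z$. Each inner node takes either the
minimum or a fixed rational convex combination of its children. For a finite
nonempty $Q\subseteq\Rset$, put
\[
 L_Q(z)=\dist(z,Q)^2-z^2=\min_{t\in Q}\,(t^2-2tz).
\]

\emph{Step 1: arithmetic progressions.}
Let $Q=\{b+pj:0\le j\le2^d\}$, for integers $b$ and $p,d\ge1$. We build a
circuit for $L_Q$ with $O(d)$ nodes. Put $\gamma_k=p\,2^{d-k}$ and
$Q_k=\{b+\gamma_kj:0\le j\le2^k\}$. Let $H_k$ consist of the midpoints of
consecutive points of~$Q_k$. Then $Q_{k+1}=Q_k\cup H_k$ and $Q_d=Q$.
Moreover,
\begin{align*}
 L_{Q_{k+1}}&=\min(L_{Q_k},L_{H_k}),\\
 L_{H_{k+1}}&=\tfrac12L_{Q_k}+\tfrac12L_{H_k}-\tfrac14\gamma_{k+1}^2 .
\end{align*}
To see the second identity, take consecutive points $t,t'$ of $Q_{k+1}$ that
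enclose~$z$. If there are none, take the first two or the last two,
whichever are nearer to~$z$. One of $t,t'$ is a nearest point of $Q_k$ to
$z$, the other is a nearest point of $H_k$, and their midpoint is a nearest
point of $H_{k+1}$. Now use
\[
 \tfrac12(z-t)^2+\tfrac12(z-t')^2
 =\bigl(z-\tfrac{t+t'}2\bigr)^2+\tfrac14(t-t')^2 .
\]
The scaled functions $U_k=2^{d-k}L_{Q_k}$ and $U'_k=2^{d-k}L_{H_k}$
therefore satisfy
\begin{align*}
 U_{k+1}&=\tfrac12\min(U_k,U'_k)+\tfrac12\cdot0,\\
 U'_{k+1}&=\tfrac14U_k+\tfrac14U'_k
   +\tfrac12\bigl(-2^{d-k-2}\gamma_{k+1}^2\bigr).
\end{align*}
Here $U_0$ is a minimum of two affine functions, $U'_0$ is affine, and
$U_d=L_Q$. This is the required circuit.

\emph{Step 2: formulas.}
Take a formula with variables $\xi_1,\dots,\xi_n$ and $J$ clauses. Let
$p_1,\dots,p_n$ be the first $n$ primes, and let $d$ be least with
$2^d\ge p_1\cdots p_n$. Represent a literal of $\xi_i$ by
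$\{b+p_ij:0\le j\le2^d\}$, with $b=1$ for $\xi_i$ and $b=0$ for
$\neg\xi_i$. Let $Z_\ell$ be the union of the sets representing the literals
of clause~$\ell$.

The sets $Z_\ell$ have a common point exactly when the formula is
satisfiable. Indeed, opposite literals have disjoint sets, so a common point
selects consistent literals from all clauses. Conversely, the Chinese
remainder theorem encodes a satisfying assignment by an integer in
$[0,2^d]$.

Since $L_{Q\cup Q'}=\min(L_Q,L_{Q'})$, Step~1 gives in polynomial time a
circuit for $L=\frac1J\sum_\ell L_{Z_\ell}$. We have
\[
 z^2+L(z)=\frac1J\sum_{\ell=1}^J\dist(z,Z_\ell)^2 .
\]
If the formula is satisfiable, the minimum of this function is~$0$.
Otherwise it is at least $1/(4J)$, because an integer nearest to $z$ is
missing from some $Z_\ell$, and then $\dist(z,Z_\ell)\ge1/2$.

\emph{Step 3: the MDP.}
Make each node of the circuit a state, with the output node initial. At a
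minimum the controller chooses a child. At a convex combination the child is
drawn at random with the given weights. Choose an integer $M$ of polynomial
bit size with $M\ge4(1+|b|+|c|)$ for every leaf $c-2bz$. From such a leaf,
move to absorbing states with rewards $M$, $-M$ and $0$, with the positive
probabilities
\[
 \frac14+\frac c{2M^2}+\frac b{2M},\quad
 \frac14+\frac c{2M^2}-\frac b{2M},\quad
 \frac12-\frac c{M^2}.
\]
All other rewards are~$0$.

Let $T$ be the reward of the absorbing state that a run reaches. Then
$\MP=T$, and both the global and the hybrid variance of $\zeta$ equal
$\min_z\E^\zeta[(T-z)^2]$. From the leaf $c-2bz$, the expectation of
$T^2-2zT$ is $M^2/2+c-2bz$. Backward induction through the circuit gives
\[
 \min_\zeta\E^\zeta[(T-z)^2]=M^2/2+z^2+L(z).
\]
So variance $M^2/2$ is attained if the formula is satisfiable. Otherwise,
every strategy has variance at least $M^2/2+1/(4J)$.

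Finally, multiply all rewards by $4J$. The two bounds become $8J^2M^2$ and
$8J^2M^2+4J$. Put $u=4JM+1$ and $v=8J^2M^2+1$. If the formula is
satisfiable, then $(u-1,v-1)$ is achievable. If it is not, then $(u,v)$ is
not achievable.
\end{proof}

\end{document}
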